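# THE BEST EXPONENT IN THE STRONG APPROXIMATION OF THE SHORTT PROCESS OVER CONTINUOUS STRICTLY UNIMODAL DENSITIES IS 1/4

Claude

*Autonomous unpublished manuscript*

The shortt process is the normalized error in the length of the shortest interval holding a fraction $t$ of a sample. For smooth unimodal densities Einmahl and Geilen approximated it by a Kiefer process at rate $n^{-1/6}(\log n)^{2/3}$, and they expected that the exponent cannot exceed $1/4$. We consider all continuous, strictly unimodal densities, with $t$ in a compact subinterval of $(0,1)$. For no such density can the process be coupled with Brownian bridges within $O_P(n^{-1/4})$. This bound is sharp: for every $L_n\to\infty$ we construct a density that permits $O_P(L_nn^{-1/4})$, and whose Kiefer process approximation has the rate known for the classical quantile process. Such a density can be neither symmetric nor Lipschitz. We also determine the best exponent for each individual density in the class.

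*Key words:* Brownian bridge, Kiefer process, length of shortt, lower bound, strong approximation, unimodal density.

*AMS Subject Classification:* Primary 60F17, 62G30; secondary 60F15, 62G20.

## 1. Introduction and the Main Results

Consider independent observations $X_1,X_2,\dots$ with law $P$, distribution function $F$ and density $f$, and write $P_n$ for the empirical measure of the first $n$. With $I$ ranging over closed intervals and $|I|$ denoting length, put
$$H_n(x)=\sup_{|I|=x}P_n(I),\qquad H(x)=\sup_{|I|=x}P(I).$$
The sample and population lengths of a shortt are $U_n(t)=\inf\{x:H_n(x)\ge t\}$ and $U=H^{-1}$. The shortt process is
$$\delta_n(t)=\sqrt n\,\frac{U_n(t)-U(t)}{U'(t)},\qquad 0<t<1.$$
Throughout, $J$ is a nondegenerate compact subinterval of $(0,1)$ and $\|\cdot\|_J$ is the supremum norm on $J$.

Grübel [7] proved that $\delta_n$ converges weakly to a Brownian bridge, and Einmahl and Mason [6] extended this to generalized quantile processes. Polonik [10] gave Bahadur–Kiefer upper bounds for such processes. For a unimodal $f$ whose derivative is continuous and does not vanish at the relevant endpoints, Einmahl and Geilen [5] constructed a Kiefer process $K$ with
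$$\|\delta_n-n^{-1/2}K(n,\cdot)\|_J=O\big(n^{-1/6}(\log n)^{2/3}\big)\quad\text{a.s.}\tag{1}$$
For the uniform quantile process the corresponding rate is
$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4},$$
see Csörgő and Révész [2], and Deheuvels [3, 4] showed that it cannot be improved. By analogy, Remark 2 of [5] predicts that the exponent in (1) cannot be raised above $1/4$.

We show that $1/4$ is exactly the limit, and that reaching it requires giving up smoothness. Let $\mathcal F$ be the class of [5] with the assumptions on $f'$ removed. Thus $f\in\mathcal F$ if $f$ is continuous on $\mathbb R$, strictly increasing on $(\alpha,x_0]$, strictly decreasing on $[x_0,\beta)$ and zero elsewhere, where $-\infty\le\alpha<x_0<\beta\le\infty$. Existence statements refer to a suitably enlarged probability space.

**Theorem 1.1.** *Let $f\in\mathcal F$, and let $B_n$ be any Brownian bridges defined on the same space as the sample. Then, for every $J$, the sequence $n^{1/4}\|\delta_n-B_n\|_J$ is not bounded in probability.*

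**Theorem 1.2.** *For every sequence $L_n\to\infty$ there exist $f\in\mathcal F$, Brownian bridges $B_n$ and a Kiefer process $K$ such that, for every $J$,*
$$\|\delta_n-B_n\|_J=O_P(L_nn^{-1/4})\qquad\text{and}\qquad\|\delta_n-n^{-1/2}K(n,\cdot)\|_J=O(b_n)\quad a.s.$$

We can also describe the densities that permit a given rate. For $f\in\mathcal F$ and $0<x<\beta-\alpha$, the most probable interval of length $x$ is a level set $I_x=[\ell_x,r_x]=\{f\ge h(x)\}$, and $h=H'$. The functions $-\ell_x$, $r_x$ and $-h(x)$ are continuous and strictly increasing. For $x<y$ let
$$m(x,y)=\min(\ell_x-\ell_y,\ r_y-r_x)$$
be the distance covered by the slower endpoint. Given $0<\rho\le1/4$, set $\theta=1/(4\rho)-1/2$. On a compact interval $S\subset(0,\beta-\alpha)$ we consider two conditions: for some $c,C\in(0,\infty)$ and all $x<y$ in $S$,
$$h(x)-h(y)\le C(y-x)^{2\rho},\tag{2}$$
$$h(x)-h(y)\ge c\,m(x,y)^{\theta}.\tag{3}$$

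**Theorem 1.3.** *Let $f\in\mathcal F$ and $0<\rho\le1/4$.*

(i) *If $\|\delta_n-B_n\|_J=O_P(n^{-\rho})$ for some Brownian bridges $B_n$, then (2) and (3) hold on every compact interval in the interior of $U(J)$.*

(ii) *If (2) and (3) hold on a compact interval containing $U(J)$ in its interior, then there is a Kiefer process $K$ with*
$$\|\delta_n-n^{-1/2}K(n,\cdot)\|_J=O\big(n^{-\rho}(\log n)^{1/2+\rho}\big)\quad a.s.$$

**Remark 1.** Condition (2) controls the error in linearizing $U$, while (3) limits how far the sample shortt can slide. Where both endpoints move equally fast, the two are compatible on small scales only if $\theta\ge2\rho$, that is, $\rho\le1/4$. In our example the endpoints take turns to move, and $h$ has a square root cusp wherever they exchange roles.

**Remark 2.** The obstruction in [3, 4] is specific to Kiefer processes, since the uniform quantile process is within $O(n^{-1/2}\log n)$ of suitable Brownian bridges. Theorem 1.1 concerns all bridges and has a different cause. For Kiefer processes, Theorems 1.1 and 1.2 determine the best exponent but leave a logarithmic gap.

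**Remark 3.** The assumptions of [5] imply (2) and (3) with $\rho=1/6$, so Theorem 1.3(ii) contains (1). Its proof follows the scheme of [5] and [10]. The main new steps are the lower bounds and the example. The idea of excluding couplings by comparing large deviations goes back to Bártfai [1].

Section 2 draws two consequences, and Section 3 contains the proofs of the three theorems.

## 2. Applications

Let $\rho(f)$ be the supremum of those $\rho\ge0$ such that, for every $J$, some Brownian bridges satisfy $\|\delta_n-B_n\|_J=O_P(n^{-\rho})$.

**Theorem 2.1.** *For $f\in\mathcal F$, $\rho(f)$ is the supremum of those $\rho\in(0,1/4]$ for which (2) and (3) hold on every compact subinterval of $(0,\beta-\alpha)$, with $\sup\emptyset=0$. Almost sure approximation by Kiefer processes gives the same exponent. Moreover,*
$$\{\rho(f):f\in\mathcal F\}=[0,1/4].$$

*Proof.* Each $n^{-1/2}K(n,\cdot)$ is a Brownian bridge, so the first two assertions follow from Theorems 1.1 and 1.3. Theorem 1.2 gives the value $1/4$. To obtain $\rho_0\in(0,1/4)$, add $(x-1/2)_+^{2\rho_0}$ to the function $\Psi$ in the proof of that theorem. Then (3) remains true for all $\rho\le1/4$, and (2) holds on every $S$ exactly when $\rho\le\rho_0$. For $\rho_0=0$, add instead a continuous nondecreasing function that satisfies no Hölder condition at $1/2$. $\square$

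Both smoothness and symmetry limit the rate.

**Theorem 2.2.** *Let $f\in\mathcal F$ and $\rho>0$, and suppose that $\|\delta_n-B_n\|_J=O_P(n^{-\rho})$ for some $J$ and some Brownian bridges. If $f$ is locally Hölder continuous of order $\nu\in(0,1]$, then $\rho\le1/(4\nu+2)$. If $f$ is symmetric, then $\rho\le1/6$.*

*Proof.* By Theorems 1.1 and 1.3, $\rho<1/4$ and (3) holds on a nondegenerate interval. In the first case $h(x)-h(y)\le Cm(x,y)^\nu$ there, so $\theta\ge\nu$. In the second case $m(x,y)=(y-x)/2$, and summing (3) over fine partitions gives $\theta\ge1$. $\square$

In particular, the power of $n$ in (1) is optimal under the assumptions of [5].

## 3. Proofs of Theorems 1.1–1.3

We first fix notation and collect the published results that are needed. The letters $c$, $c'$, $C$ denote positive constants that may change from line to line. For a continuous function $Z$ write $Z([a,b])=Z(b)-Z(a)$. Put $\alpha_n=\sqrt n(P_n-P)$ and $\|\alpha_n\|=\sup_I|\alpha_n(I)|$. The latter is $O_P(1)$, and almost surely $O((\log\log n)^{1/2})$.

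By Komlós, Major and Tusnády [8] there is a two-parameter Wiener process $W$ such that, with $Z_n(x)=n^{-1/2}W(n,F(x))$,
$$\sup_I|\alpha_n(I)-Z_n(I)+P(I)Z_n(\infty)|=O(n^{-1/2}(\log n)^2)\quad\text{a.s.}\tag{4}$$
For a uniform quantile process $q_n$ there are Brownian bridges $B_n$ and a Kiefer process $K$ with
$$\sup_t|q_n(t)-B_n(t)|=O(n^{-1/2}\log n),\qquad\sup_t|q_n(t)-n^{-1/2}K(n,t)|=O(b_n)\quad\text{a.s.};\tag{5}$$
see [2], Section 4.5. By Gaussian tail bounds and the Borel–Cantelli lemma, any sequence $B_n$ of Brownian bridges or Wiener processes on $[0,1]$ satisfies, almost surely for large $n$,
$$|B_n(t)-B_n(s)|\le C\big((|t-s|\vee n^{-1})\log n\big)^{1/2}\quad\text{for all }s,t.\tag{6}$$

We also use two Gaussian inequalities, see [9]. If $w$ is a centred Gaussian process, $\mathcal C$ is a symmetric measurable set of paths and $\phi$ has Cameron–Martin norm $a$, then $\mathbb P(w-\phi\in\mathcal C)\ge e^{-a^2/2}\,\mathbb P(w\in\mathcal C)$. If $V$ is the supremum of a bounded, separable, centred Gaussian process with variances at most $\sigma^2$, then $\mathbb P(V\ge\mathbb EV+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$.

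Set $D(I)=H(|I|)-P(I)\ge0$ and $\gamma_n=\sqrt n(H_n-H)$. Then
$$\gamma_n(x)=\sup_{|I|=x}\{\alpha_n(I)-\sqrt nD(I)\},\qquad|\gamma_n|\le\|\alpha_n\|.\tag{7}$$
We have $U_n(t)\le x$ if and only if $H_n(x)\ge t$, and almost surely all jumps of $H_n$ equal $1/n$. Hence $\bar\delta_n(t)=\sqrt n(H(U_n(t))-t)$ satisfies
$$|\bar\delta_n(t)+\gamma_n(U_n(t))|\le n^{-1/2}.\tag{8}$$
In particular, $\|U_n-U\|_J\le C(\|\alpha_n\|+1)/\sqrt n$ almost surely for large $n$.

The cost of sliding $I_x$ by $u>0$ is
$$\Delta(x,u)=\min\{D(I_x+u),D(I_x-u)\}.$$
We have
$$D(I_x+u)=\int_0^u\{f(\ell_x+s)-f(r_x+s)\}\,ds,\tag{9}$$
and similarly for $I_x-u$. Both quantities are positive, jointly continuous and nondecreasing in $u$. They are convex in $u$ as long as the shifted interval contains $x_0$.

Given a compact interval $S\subset(0,\beta-\alpha)$, choose $\varepsilon>0$ so that, for $x\in S$, the closed $\varepsilon$-neighbourhoods of $\ell_x$ and $r_x$ lie in $(\alpha,x_0)$ and $(x_0,\beta)$ respectively. On these neighbourhoods $0<c_0\le f\le C_0:=f(x_0)$. We may decrease $\varepsilon$ without changing $c_0$.

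**Lemma 3.1.** (a) *If $m(x,y)\ge2u$, then $\Delta(z,u)\le u(h(x)-h(y))$ for some $z\in[x,y]$.*

(b) *Let $x\in S$, $\kappa\ge1$ and $I=[\ell_x+v,r_x+v']$, where $|v-v'|\le\kappa u\le\varepsilon/2$. If $|v|\vee|v'|\le\varepsilon$, then*
$$D(I)\ge\Delta(x,u)\Big(\frac{|v|\vee|v'|}{u}-\kappa-1\Big)_+.$$
*Otherwise $D(I)\ge c$, where $c>0$ depends only on $f$, $S$ and $\varepsilon$.*

*Proof.* (a) Choose $z$ with $\max(\ell_x-\ell_z,r_z-r_x)=u$. If $\ell_z+u=\ell_x$, then $r_z+u\le r_y$, so the integrand in (9), taken at $z$, is at most $h(x)-h(y)$. In the other case shift to the left.

(b) Integrating over levels gives
$$D(I)=\int_0^{C_0}\min\big(|I\setminus\{f\ge\lambda\}|,\ |\{f\ge\lambda\}\setminus I|\big)\,d\lambda.$$
If $I=[a,b]$ contains $x_0$ and $\{f\ge\lambda\}=[\ell,r]$, the integrand is
$$\min(a-\ell,b-r)_++\min(\ell-a,r-b)_+.$$
The first term is nondecreasing in $a$ and $b$. The second vanishes for $I=I_x+s$ with $s\ge0$, because level sets are nested. Thus $D(I)\ge D(I_x+s)$ whenever $v,v'\in[s,\varepsilon]$, and likewise for negative shifts.

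The first claim is trivial unless $s=(|v|\vee|v'|)-\kappa u$ is positive. In that case $v$ and $v'$ have the same sign and modulus at least $s$. Hence $D(I)\ge\Delta(x,s)\ge(s/u-1)_+\Delta(x,u)$, by convexity.

If $|v|\vee|v'|>\varepsilon$, put $y=|I|$. The endpoints of $I_y$ are within $|y-x|\le\varepsilon/2$ of those of $I_x$. Therefore $D(I)\ge\Delta(y,\varepsilon/2)\ge c$. $\square$

We next rescale around $x\in S$. For $|z|,|z'|\le\varepsilon/u$ define
$$w_1(z)=\frac{Z_n(\ell_x)-Z_n(\ell_x+uz)}{\sqrt u},\qquad w_2(z)=\frac{Z_n(r_x+uz)-Z_n(r_x)}{\sqrt u},$$
$$d(z,z')=\sqrt{n/u}\;D([\ell_x+uz,r_x+uz']),\qquad G_n(s)=\frac{\gamma_n(x+us)-\alpha_n(I_x)}{\sqrt u}.$$
Here $w_1$ and $w_2$ are independent two-sided Wiener processes, run on deterministic clocks with speeds in $[c_0,C_0]$. So for fixed $a>0$ the variables $\sup_z(|w_i(z)|-a|z|)$ are tight, uniformly in $n$, $x$, $u$ and $\varepsilon$.

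**Lemma 3.2.** *Fix $\Lambda,\kappa\ge1$. Suppose that, along a sequence of sample sizes, $x=x(n)\in S$ and $u=u(n)$ satisfy $n^{-1/2}\le u\to0$ and $\Delta(x,u)\sqrt{n/u}\ge1/\Lambda$. Then, with probability tending to one, for all $|s|\le\kappa$,*
$$\sup_{z'-z=s}\{w_1(z)+w_2(z')-2d(z,z')\}-1\le G_n(s)\le\sup_{z'-z=s}\Big\{w_1(z)+w_2(z')-\frac{|z|+|z'|}{4\Lambda}\Big\}+\kappa+2.$$
*In particular, $\sup_{|s|\le\kappa}|G_n(s)|=O_P(1)$.*

*Proof.* By (4), with a uniform error $O(n^{-1/2}(\log n)^2)$, the quantity $\alpha_n(I)-\alpha_n(I_x)-\sqrt nD(I)$ equals
$$Z_n(I)-Z_n(I_x)-(\sqrt n-Z_n(\infty))D(I)-Z_n(\infty)\{H(|I|)-H(x)\}.\tag{10}$$
For $|I|=x+us$, both the error and the last term are $o_P(\sqrt u)$. With probability tending to one, $\sqrt n-Z_n(\infty)$ lies in $[\sqrt n/2,2\sqrt n]$ and, by Lemma 3.1(b), intervals with $|z|\vee|z'|>\varepsilon/u$ do not contribute to (7). The same lemma gives $d(z,z')\ge\Lambda^{-1}((|z|\vee|z'|)-\kappa-1)$. The two inequalities follow.

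For the last assertion, use the interval $I_{x+us}$ in the lower bound. It has $d=0$ and $|z|,|z'|\le\kappa$. $\square$

The next proposition is the core of the lower bounds. It exploits the fact that $k$ peaks near each endpoint produce $k^2$ peaks of $\gamma_n$, whereas a Brownian bridge has to produce each of its peaks separately.

**Proposition 3.1.** *Let $S$ lie in the interior of $U(J)$ and let $\Lambda\ge1$. For every sufficiently large $M$ there is $p\in(0,1/40]$ with the following property. Let $S_1,\dots,S_N$ be disjoint compact subintervals of $S$. Suppose that, along a sequence of sample sizes, $n^{-1/2}\le u=u(n)\to0$ and each $S_j$ contains a point $x=x_j(n)$ with*
$$\Lambda^{-1}\le\Delta(x,u)\sqrt{n/u}\le\Lambda.\tag{11}$$
*Then, along this sequence and for any Brownian bridges $B_n$,*
$$\mathbb P\Big(\|\delta_n-B_n\|_J\ge\frac{M\sqrt u}8\Big)\ge1-\Big(1-\frac p2\Big)^N-Np^2-\mathbb P\Big(\|\alpha_n\|+1>\frac{c_0u\sqrt n}4\Big)-o(1).$$

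*Proof.* Fix an integer $k\ge2048\,C_0/c_0$ and put
$$\zeta=1/(16k^2),\qquad p=\exp(-32k^3M^2/c_0).$$
Decrease $\varepsilon$ until the neighbourhoods of endpoints belonging to different $S_j$ are disjoint. The $N$ pairs $(w_1,w_2)$ are then independent. In Steps 1–3 we consider one point $x=x_j(n)$.

*Step 1: consequences of (11).* Choose $\sigma=\pm1$ with $\Delta(x,u)=D(I_x+\sigma u)$. Let $z,z'$ lie between $0$ and $\sigma$, and put $I=[\ell_x+uz,r_x+uz']$ and $y=|I|$. Then
$$D(I)+\{H(x)+h(x)(y-x)-H(y)\}=\int_{\ell_x}^{\ell_x+uz}(f-h(x))+\int_{r_x}^{r_x+uz'}(h(x)-f)\le\Delta(x,u).$$
Indeed, the integrals increase with $|z|$ and $|z'|$, and their sum at $z=z'=\sigma$ is $\Delta(x,u)$. Both terms on the left are nonnegative, since $H$ is concave. Hence $d(z,z')\le\Lambda$ for these $z,z'$. Taking $y=x\pm u$ and using the monotonicity of $h$, we also obtain
$$h(x-u/2)-h(x+u/2)\le4\Delta(x,u)/u\le4\Lambda/\sqrt{nu}.\tag{12}$$

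*Step 2: producing peaks.* With $\tau(z)=(1-|z|/\zeta)_+$, let
$$\phi_1(z)=\sum_{i=0}^{k-1}\tau(z-\sigma/2+4\zeta i),\qquad\phi_2(z)=\sum_{i=0}^{k-1}\tau(z-\sigma/2-4\zeta ki).$$
These functions take values in $[0,1]$ and are supported between $0$ and $\sigma$. The pair $(M\phi_1,M\phi_2)$ has squared Cameron–Martin norm at most $2k(2/\zeta)M^2/c_0=64k^3M^2/c_0$. Let $\Omega_j$ be the event
$$|w_i(z)-M\phi_i(z)|\le A+|z|/(4\Lambda)\quad\text{for }|z|\le\varepsilon/u,\ i=1,2,$$
where $A=A(\Lambda,C_0)$ is chosen so that the probability is at least $1/2$ when $M=0$. The first Gaussian inequality gives $\mathbb P(\Omega_j)\ge p/2$.

Every number $4\zeta i$ with $0\le i<k^2$ is a difference $z'-z$ with $\phi_1(z)=\phi_2(z')=1$. If instead $z'-z=4\zeta i+2\zeta$, then one of $\phi_1(z)$ and $\phi_2(z')$ vanishes. Apply Lemma 3.2 with $\kappa=1$. On $\Omega_j$, outside an event of probability $o(1)$,
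$$G_n(4\zeta i)\ge2M-2A-2\Lambda-2,\qquad G_n(4\zeta i+2\zeta)\le M+2A+3,\qquad0\le i<k^2.\tag{13}$$
We take $M\ge4(4A+4\Lambda+6)$.

*Step 3: passing to $\delta_n$.* Assume (13) and $\|\alpha_n\|+1\le c_0u\sqrt n/4$. Put
$$y_i=x+4\zeta iu,\qquad y_i'=y_i+2\zeta u,\qquad t_i=H_n(y_i),\qquad t_i'=H_n(y_i')+1/n.$$
Then $U_n(t_i)\le y_i$ and $U_n(t_i')>y_i'$. By (13), $H_n(y_{i+1})>H_n(y_i')$, so $t_i<t_i'\le t_{i+1}$.

The points $y_i,y_i'$ lie in $[x,x+u/4]$. By (7), $|t_i-H(y_i)|\le c_0u/4$, so $|U(t_i)-y_i|\le u/4$. The same holds with primes. Thus all $t_i,t_i'$ belong to $J_j=H([x-u/2,x+u/2])$, which is contained in $J$ for large $n$. By (12),
$$\delta_n(t_i)\le\sqrt n\,h(U(t_i))(y_i-U(t_i))\le\sqrt n(H(y_i)-t_i)+\Lambda\sqrt u=-\gamma_n(y_i)+\Lambda\sqrt u.$$
Similarly, $\delta_n(t_i')\ge-\gamma_n(y_i')-n^{-1/2}-\Lambda\sqrt u$. Therefore $\delta_n(t_i')-\delta_n(t_i)\ge\frac34M\sqrt u$.

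Let $V_j(g)$ be the supremum of the sum of the absolute increments of $g$ over $k^2$ nonoverlapping subintervals of $J_j$. This is a seminorm, and $V_j(g)\le2k^2\|g\|_J$. We have shown that
$$V_j(\delta_n)\ge\tfrac34k^2M\sqrt u.\tag{14}$$

*Step 4: comparison.* By independence, (14) holds for some $j$ with probability at least
$$1-(1-p/2)^N-\mathbb P(\|\alpha_n\|+1>c_0u\sqrt n/4)-o(1).$$
This statement depends only on the law of the sample, so it holds under any coupling.

On the other hand, $V_j(B_n)$ is a supremum of centred Gaussian variables with variances at most $|J_j|\le C_0u$. It is bounded by $k^2$ times the oscillation of $B_n$ on $J_j$, so $\mathbb EV_j(B_n)\le C_1k^2\sqrt u$ with $C_1=C_1(C_0)$. For $M\ge4C_1$ the second Gaussian inequality and the choice of $k$ give
$$\mathbb P\big(V_j(B_n)\ge\tfrac12k^2M\sqrt u\big)\le\exp\big(-k^4M^2/(32C_0)\big)\le p^2.$$
Outside these $N$ events, (14) implies $2k^2\|\delta_n-B_n\|_J\ge\frac14k^2M\sqrt u$. $\square$

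*Proof of Theorem 1.3(i).* Let $S$ lie in the interior of $U(J)$. We first show that
$$\Delta(x,u)\ge cu^{1+\theta},\qquad x\in S,\quad0<u\le|S|.\tag{15}$$
If not, there are $x_i,u_i$ with $\Delta(x_i,u_i)/u_i^{1+\theta}\to0$, and necessarily $u_i\to0$. Put $n_i=\lceil u_i/\Delta(x_i,u_i)^2\rceil$. Then $n_iu_i^{1+2\theta}\to\infty$. As $1+2\theta=1/(2\rho)$, this means that $n_i^\rho\sqrt{u_i}\to\infty$, and hence $u_i\sqrt{n_i}\to\infty$.

Eventually (11) holds with $\Lambda=2$. Proposition 3.1 with $N=1$ shows that $\|\delta_{n_i}-B_{n_i}\|_J\ge M\sqrt{u_i}/8$ with probability at least $p/2-p^2-o(1)$. This contradicts the assumed rate and proves (15). Condition (3) follows from Lemma 3.1(a) with $u=m(x,y)/2$.

For (2), write $g=U'$, which is positive and increasing, and $s=n^{-1/2}$. We claim that, for large $n$ and all $t\in H(S)$,
$$g(t+s)-g(t)\le\tfrac1{36}\{g(t+324s)-g(t)\}+Cs^{2\rho}.\tag{16}$$
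It suffices to find such a $C$ for each sequence $t=t(n)$ in $H(S)$. Choose $t'\in\{t+3is:0\le i<108\}$ with
$$g(t'+3s)-g(t')\le\tfrac1{108}\{g(t+324s)-g(t)\}.$$
By (15), Lemma 3.2 applies with $x=U(t)$ and $u=n^{-2\rho}\ge s$. Both $U_n(t)$ and $U_n(t')$ equal $x+O_P(s)$. So, by (8), both $\bar\delta_n(t)$ and $\bar\delta_n(t')$ equal $-\alpha_n(I_x)+O_P(n^{-\rho})$. By the central limit theorem, they both lie in $[2,3]$ with probability bounded away from zero.

Since $U_n(t)=U(t+s\bar\delta_n(t))$,
$$\delta_n(t)-\bar\delta_n(t)=\frac1{g(t)}\int_0^{\bar\delta_n(t)}\{g(t+sv)-g(t)\}\,dv.$$
On the event just described this is at least $\{g(t+s)-g(t)\}/g(t)$, while the same expression at $t'$ is at most $3\{g(t'+3s)-g(t')\}/g(t)$. The two expressions differ by $O_P(n^{-\rho})$, because of the assumed rate and $B_n(t)-B_n(t')=O_P(n^{-1/4})$. As $n^{-\rho}=s^{2\rho}$, this proves (16).

We now iterate, as in the proof of Marchaud's inequality. Let $s_j=324^{-j}$ and $e_j=s_j^{-2\rho}\{g(t+s_j)-g(t)\}$. Since $324^{2\rho}\le18$, (16) gives $e_j\le e_{j-1}/2+C$ for large $j$. So these $e_j$ are bounded, uniformly in $t\in H(S)$. Being monotone, $g$ is Hölder continuous of order $2\rho$ on $H(S)$. Then $h=1/(g\circ H)$ satisfies (2). $\square$

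*Proof of Theorem 1.1.* Suppose that $\|\delta_n-B_n\|_J=O_P(n^{-1/4})$, and fix a nondegenerate $S$ in the interior of $U(J)$. By the preceding proof, on $S$,
$$\Delta(x,u)\ge c_2u^{3/2}\qquad\text{and}\qquad h(x)-h(y)\le C_2\sqrt{y-x}.$$

We claim that every nondegenerate interval $S'\subset S$ contains, for all small $u$, a point $z$ with $\Delta(z,u)\le2C_2u^{3/2}$. By Lemma 3.1(a), it is enough to find $x<y$ in $S'$ with $m(x,y)\ge2u$ and $h(x)-h(y)\le2C_2\sqrt u$.

If both endpoints move by $2u$ over some $[x,x+4u]\subset S'$, take $y=x+4u$. Otherwise, by continuity, the same endpoint is the slower one over every such interval. Cut $S'$ into consecutive pieces of length $4u$, discarding any remainder. Group the pieces from left to right into runs, closing a run as soon as the slower endpoint has moved by at least $2u$. Each complete run has $2u\le m<4u$. Both endpoints move a positive distance over $S'$, so for small $u$ there are at least $c'/u$ complete runs, with $c'=c'(S')>0$. Over one of them $h$ drops by at most $C_0u/c'$, which is less than $2C_2\sqrt u$ for small $u$. The claim follows.

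Choose $\kappa\ge1$ with $\mathbb P(\|\alpha_n\|+1>c_0\kappa/4)\le1/8$ for all $n$, and put $u=\kappa/\sqrt n$. The points just found satisfy
$$c_2\kappa\le\Delta(z,u)\sqrt{n/u}\le2C_2\kappa,$$
so (11) holds with a $\Lambda$ that does not depend on $S'$. For any large $M$, apply Proposition 3.1 to $N=\lceil4/p\rceil$ disjoint nondegenerate subintervals of $S$. It gives
$$\liminf_{n\to\infty}\mathbb P\big(n^{1/4}\|\delta_n-B_n\|_J\ge M/8\big)\ge1-e^{-2}-5p-\tfrac18>\tfrac12.$$
As $M$ is arbitrarily large, this is a contradiction. $\square$

We turn to the upper bounds. The variables $T_i=H(\inf\{x:X_i\in I_x\})$ are independent and uniform on $(0,1)$. Let $\Gamma_n$ be their empirical distribution function and $q_n(t)=\sqrt n(\Gamma_n^{-1}(t)-t)$. Put
$$R_n=\sup_{x\in S}\{\gamma_n(x)-\alpha_n(I_x)\}\ge0.$$

**Lemma 3.3.** *Let $S$ contain $U(J)$ in its interior, let (2) hold on $S$, and let $B_n$ be any Brownian bridges. Almost surely, for large $n$,*
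$$R_n\le\sup_{x\in S,\,|v|\le\varepsilon}\big\{Z_n(I_x+v)-Z_n(I_x)-\tfrac12\sqrt n\,\Delta(x,|v|)\big\}+O(n^{-1/2}(\log n)^2),\tag{17}$$
$$\|\delta_n-B_n\|_J\le\sup_t|q_n(t)-B_n(t)|+C\big\{R_n+n^{-1/2}\log n+n^{-\rho}(\|\alpha_n\|+1)^{1+2\rho}\big\}.\tag{18}$$

*Proof.* Shifts larger than $\varepsilon$ eventually do not contribute to (7), and $|Z_n(\infty)|\le\sqrt n/2$ eventually. So (17) follows from (10) with $|I|=x$.

We have $\Gamma_n(H(x))=P_n(I_x)\le H_n(x)$ for all $x$, and $H_n(x)\le\Gamma_n(H(x))+R_n/\sqrt n$ on $S$. Eventually $U_n(J)\subset S$, and inversion yields
$$q_n(t-R_n/\sqrt n)-R_n\le\bar\delta_n(t)\le q_n(t),\qquad t\in J.$$
By (6), the increments of $B_n$ over a distance $R_n/\sqrt n$ are at most $C(R_n+n^{-1/2}\log n)$. Finally, (2) gives $\|\delta_n-\bar\delta_n\|_J\le C\sqrt n\,\|U_n-U\|_J^{1+2\rho}$. Together with the bound following (8), this proves (18). $\square$

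To bound $\Delta$ from below, note that for $x\in S$ and $0<s\le\varepsilon$ there are $x'<x<y$ with $\ell_{x'}=\ell_x+s$ and $r_y=r_x+s$. Then
$$f(\ell_x+s)-f(r_x+s)=h(x')-h(y),\qquad m(x',y)\ge s.\tag{19}$$
The same applies to left shifts.

*Proof of Theorem 1.3(ii).* Choose $S$ containing $U(J)$ in its interior and contained in the interior of the given interval. For small $\varepsilon$, the points $x',y$ in (19) stay in the given interval. By (3), (9) and (19), $\Delta(x,u)\ge cu^{1+\theta}$ for $x\in S$ and $u\le\varepsilon$.

Now apply (6) to (17). The expression $C\sqrt{u\log n}-c\sqrt n\,u^{1+\theta}$ is positive only when $u=O((\log n/n)^{2\rho})$. Hence $R_n=O(n^{-\rho}(\log n)^{1/2+\rho})$ a.s. The assertion follows from (18), applied to the Kiefer process in (5). $\square$

*Proof of Theorem 1.2.* Fix positive integers $k_n\uparrow\infty$ with $k_n\le\min(L_n,\log\log n)$ for large $n$.

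*Step 1: construction.* Let $O_1,O_2,\dots$ enumerate the open subintervals of $(0,1)$ with rational endpoints, and put $\psi_a(x)=\operatorname{sgn}(x)\min(|x|,a)^{1/2}$. We choose intervals $A_k=[z_k,z_k+a_k^2]$ inductively, and set
$$g_k(x)=\psi_{a_k}(x-z_k)+\psi_{a_k}(x-z_k-a_k^2),\qquad\Psi_k(x)=x+\sum_{j\le k}g_j(x).$$
Let $\mathcal Z_k$ be the set of endpoints of $A_1,\dots,A_k$. In this step, Hölder constants refer to order $1/2$. That of $g_k$ is at most $3$.

At stage $k$ pick $z_k\in O_k\setminus\mathcal Z_{k-1}$. Since $\Psi_{k-1}$ is Lipschitz near $z_k$, there is $\lambda>0$ such that $[z_k-2\lambda,z_k+2\lambda]$ lies in $O_k\setminus\mathcal Z_{k-1}$ and $\Psi_{k-1}$ has Hölder constant at most $1/2$ on it. Take $a_k>0$ so small that, with $a_0=1$,
$$a_k\le\min(\lambda/2,\ a_{k-1}/4),\qquad4\sqrt{a_k}\le2^{-k}\sqrt\lambda,\qquad4a_k^2\le1/n\ \text{ whenever }k_n=k-1.$$
The last requirement concerns only finitely many $n$.

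By induction, $\Psi_k$ has Hölder constant at most $4-2^{-k}$ on $[0,1]$. Indeed, over an interval of length at least $\lambda$, adding $g_k$ raises the Hölder quotient by at most $2^{-k}$. On a shorter interval, either $g_k$ is constant, or the interval lies in $[z_k-2\lambda,z_k+2\lambda]$, where the quotient is at most $7/2$. So the uniform limit $\Psi=\lim\Psi_k$ is strictly increasing and has Hölder constant at most $4$.

Almost every point lies in only finitely many $A_k$. Let $E$ be the set of points of $[0,1]$ that lie in an odd number of them. The parity of $\sum_{j\le k}1_{A_j}$ is constant on $A_k$ and takes the opposite value on $[z_k-a_k^2,z_k)$. The later intervals have total length at most $a_k^2/15$. Thus both $E$ and its complement meet every $O_k$ in positive measure.

Writing $|\cdot|$ also for Lebesgue measure, define for $0\le x\le1$
$$\ell_x=-|E\cap[0,x]|,\qquad r_x=x+\ell_x,\qquad f(\ell_x)=f(r_x)=h(x)=c_1(\Psi(1)-\Psi(x)),$$
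with $f=0$ elsewhere and $c_1$ chosen so that $\int_0^1h=1$. Since $-\ell_x$ and $r_x$ are continuous and strictly increasing, $f\in\mathcal F$. It satisfies (2) with $\rho=1/4$.

*Step 2: the cost of sliding.* For $Q=[x,y]\subset(0,1)$ we have $m(x,y)=\min(|Q\cap E|,|Q\setminus E|)$. Put $m_k=\min(|Q\cap A_k|,|Q\setminus A_k|)\le a_k^2$. On $Q$, the function $1_{A_k}$ is constant outside a set of measure $m_k$. Hence $m(x,y)\le\sum_km_k$.

If $m_k>0$, then $Q$ contains an endpoint of $A_k$, and so
$$g_k(y)-g_k(x)\ge\min(|Q|/2,a_k)^{1/2}\ge\min\{(|Q|/2)^{1/2},m_k^{1/4}\}.$$
The right side is a nondecreasing, subadditive function of $m_k$ that vanishes at $0$. Summing over $k$ gives
$$h(x)-h(y)\ge c_1\min\{((y-x)/2)^{1/2},\ m(x,y)^{1/4}\}.\tag{20}$$
Since $m(x,y)\le(y-x)/2\le1$, this implies (3) for all $\rho\le1/4$.

By construction $\sum_{j>k_n}a_j^2\le1/(2n)$. So if $s>1/(2n)$ in (19), the interval $[x',y]$ meets $\mathcal Z_{k_n}$, and $y-x'\ge s\vee\operatorname{dist}(x,\mathcal Z_{k_n})$. Insert (20) into (9) and integrate over $u/2<s\le u$. For $x\in S$ and $1/n\le u\le\varepsilon$ we obtain
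$$\Delta(x,u)\ge c\min\big\{u^{5/4},\ u\,(u\vee\operatorname{dist}(x,\mathcal Z_{k_n}))^{1/2}\big\},\tag{21}$$
with $c$ independent of $n$.

*Step 3: the remainder.* Given $J$, choose $S$ as in Lemma 3.3. By (6), the pairs $(x,v)$ in (17) with $|v|\le1/n$ contribute $O((\log n/n)^{1/2})$. Those for which the minimum in (21) is $|v|^{5/4}$ contribute $O(n^{-1/3}(\log n)^{5/6})$. Therefore
$$R_n\le n^{-1/2}\sum_{z\in\mathcal Z_{k_n}}Y_z(n,n)+o(n^{-1/4})\quad\text{a.s.},\tag{22}$$
where
$$Y_z(n,N)=\sup_{x\in S,\,|v|\le\varepsilon}\big\{\sqrt n\,(Z_n(I_x+v)-Z_n(I_x))-cN|v|\,(|v|\vee|x-z|)^{1/2}\big\}\ge0.$$
We claim that, uniformly in $z\in(0,1)$,
$$\mathbb EY_z(n,N)^4\le CN,\qquad n\le2N.\tag{23}$$

The random part of $Y_z$ consists of two increments of $W(n,\cdot)$, one at each endpoint. Assign half of the penalty to each. At the right endpoint put $a=F(r_x)-F(r_z)$ and $e=F(r_x+v)-F(r_x)$, so that $|a|\le C_0|x-z|$ and $|e|\le C_0|v|$. The left endpoint is treated in the same way. After rescaling $a$ and $e$ by $N^{-1/2}$, each of the two suprema is stochastically dominated by $N^{1/4}Y$, where
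$$Y=\sup_{a,e\in\mathbb R}\big\{\sqrt2\,|w(a+e)-w(a)|-c'|e|\,(|e|\vee|a|)^{1/2}\big\}$$
and $w$ is a two-sided Wiener process.

The Hölder constant of order $2/5$ of $w$ on $[-2^j,2^j]$ is distributed as $2^{j/10}$ times the one on $[-1,1]$, which has all moments. Summing these constants over $j\ge0$ with weights $2^{-j/5}$, we obtain a variable $\Theta$ with all moments such that
$$|w(a+e)-w(a)|\le C\Theta\,|e|^{2/5}(1+|a|+|e|)^{1/5}\quad\text{for all }a,e.$$
With $\xi=|e|(|e|\vee|a|)^{1/2}$, the right side is at most $C\Theta(1\vee\xi^{2/5})$. Maximizing over $\xi$ gives $Y\le C(1+\Theta^{5/3})$, and (23) follows.

Since $\mathcal Z_{k_n}$ has $2k_n$ points, (22) and (23) yield
$$R_n=O_P(L_nn^{-1/4}).\tag{24}$$

For an almost sure bound let $N=2^j$. As a supremum of martingales, $Y_z(n,N)$ is a submartingale in $n$, and $Y_z(n,n)\le Y_z(n,N)$ for $n\ge N$. By (23) and the inequalities of Doob and Minkowski,
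$$\mathbb P\Big(\max_{N\le n\le2N}\ \sum_{z\in\mathcal Z_{k_{2N}}}Y_z(n,N)>N^{1/4}j^{1/2}\Big)\le\frac{Ck_{2N}^4}{j^2}.$$
This is summable because $k_{2N}=O(\log j)$. Hence
$$R_n=O(n^{-1/4}(\log n)^{1/2})\quad\text{a.s.}\tag{25}$$

Finally, apply (18) with $\rho=1/4$. Its last term is $O_P(n^{-1/4})$, and almost surely $O(n^{-1/4}(\log\log n)^{3/4})$. The Brownian bridges in (5), together with (24), give the first assertion. The Kiefer process in (5), together with (25), gives the second. Neither choice depends on $J$. $\square$
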